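\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\inca}{\textsc{IncA}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\On}[1]{\mathcal{O}^{(#1)}}
\newcommand{\bas}[1]{\mathsf{b}_{#1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Privacy Proof for Dropout-Robust\\ Decentralized Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated noise lets a network estimate a mean privately, with no trusted curator and with almost the accuracy that a curator would reach. Sabater, Ben Mokhtar and Ramon proved such a guarantee for their gossip protocol \inca{}, under a rank condition on the messages that the adversary misses, and extended it to executions with dropouts. Their proof perturbs an input and works out the consequences for each hidden message, its sender and its receivers. We give a shorter proof that goes in the opposite direction. It first writes down a whole transcript in which the adversary sees only zeros, and then reads off the noise that produces it. The only constraint to verify is one telescoping sum. Eavesdropping, collusion, and temporary and permanent dropouts are covered together, with no loss in the constants. The proof is self-contained.
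\end{abstract}

\section{Introduction}

Many learning tasks on data held by different owners reduce to averaging private values. Under differential privacy (DP)~\cite{dmns}, the cost of this step depends on who is trusted. A curator who sees all $n$ values can reach a mean squared error of order $1/n^2$. If each party protects its value alone, the error is $n$ times larger. The gap can be closed with secure aggregation~\cite{bonawitz}, or with Gaussian masks that cancel between pairs of parties~\cite{gopa,allouah}. Both need extra care when parties disconnect.

Sabater, Ben Mokhtar and Ramon~\cite{inca} introduced \inca{} for this situation. Each party feeds its value into a gossip computation in noisy pieces and later cancels its own noise. Only a small independent noise term is meant to remain. Their main theorem bounds that term. If the unobserved messages among the $n_H$ honest parties yield $n_H-1$ linearly independent vectors, then its variance can be essentially $n_H$ times smaller than in the local model. The theorem comes in three versions of increasing generality: without dropouts, with dropouts, and for a coalition that leaves out some permanently dropped parties~\cite[Theorems 4.5--4.7]{inca}.\footnote{Statement numbers, and all comments on the statements and proofs of \cite{inca}, refer to its arXiv version of June 2025.}

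The only earlier proof that we know of is the original one~\cite[Appendices A.3 and A.5--A.7]{inca}. Its core is a lemma about a single hidden message. It changes the input of the sender, deduces the change in the message, solves for the noise of the sender, and then solves for the input and noise of each receiver. Permanent dropouts are reduced to temporary ones through fictitious final messages. A second lemma combines the resulting perturbations, and a separate construction protects the parties outside the coalition.

We avoid these steps by taking the \emph{messages} as the free variables. The update $y^{(t)}=W_ty^{(t-1)}+z^{(t)}$ can be read backwards: any desired messages $y$ are produced by the injections $z^{(t)}=y^{(t)}-W_ty^{(t-1)}$. While it is online, a party can inject anything it likes, subject at most to a constraint on the total. When the final messages are zero, the vector of totals is
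\[
\sum_{t=0}^T z^{(t)}=\sum_{t=1}^T (I-W_t)\,y^{(t-1)} .
\]
The rank condition says exactly that hidden messages alone can make the right-hand side equal to any zero-sum vector on the coalition.

\subsection{Contributions}

\begin{enumerate}
\item We prove the three versions of the main theorem of \cite{inca} by one construction (Lemma~\ref{lm:silent}). It has no analysis of individual messages, no distinction between senders and receivers, and no fictitious messages. The same formula protects parties inside and outside the coalition.
\item We recover the sufficient condition of strong connectivity~\cite[Theorem 4.8]{inca} in a few lines, without the Perron--Frobenius theorem.
\item We make two points of the original statements precise. In the coalition version the total weight must be summed over the coalition, and the closed-form bounds require the weights to be proportions. Counterexamples show that both are necessary. The exact bound reached in the original proof is obtained without restricting the weights to $[0,1]$.
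\end{enumerate}
The guarantees themselves are due to \cite{inca}. What is new here is the proof.

\subsection{Structure of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:protocol} describe the setting and the protocol. Section~\ref{sec:privacy} states the results, Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all the proofs and Appendix~\ref{app:examples} the counterexamples.

\section{Preliminaries}
\label{sec:prelim}

We mostly keep the notation of \cite{inca}. For indices, $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. The $i$th standard basis vector is $\bas{i}$. The Euclidean norm of a vector, or of the entries of a matrix, is written $\|\cdot\|$.

\subsection{Problem Statement}

Party $i\in P=[n]$ holds a real value $x_i$ with $0\le x_i\le1$, and the goal is to estimate the mean of these values. The computation has iterations $0,\dots,T$. The parties online at iteration $t$ form the set $\On{t}$, with $\On{0}=P$. A party outside $\On{T}$ has dropped out \emph{permanently}.

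\subsection{Differential Privacy}

Two datasets are neighbors if they differ in the value of one honest party. This is the relation used in the proofs of \cite{inca}. A randomized map $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr(\mathcal A(x)\in S)\le e^\eps\Pr(\mathcal A(x')\in S)+\delta$
for all neighbors $x,x'$ and all measurable sets $S$. This inequality is preserved when a fixed function is applied to the output. Throughout, we fix
\[
\eps,\delta\in(0,1)\qquad\text{and}\qquad \kappa>\sqrt{2\ln(1.25/\delta)} .
\]
The constant $\kappa$ is called $c$ in \cite{inca}. Our only probabilistic tool is the Gaussian mechanism.

\begin{lemma}[{\cite[Theorem A.1]{dr}}]
\label{lm:gauss}
Let $G$ be a standard Gaussian vector and let $\|v-v'\|\le\eps/\kappa$. Then
$\Pr(v+G\in S)\le e^\eps\Pr(v'+G\in S)+\delta$ for every measurable $S$.
\end{lemma}

The textbook argument is recalled in Appendix~\ref{app:gauss}.

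\subsection{Threat Model}

All parties follow the protocol. The adversary controls a set $\C\subset P$ and knows the values and the noise of its members. The other $n_H$ parties form the honest set $P^H$. The adversary also knows the mixing weights and the dropout history, and it sees the message $y_i^{(t)}$ for each pair $(i,t)$ in a set $\V\subseteq P\times[0,T]$. This set contains all final messages and all messages held or received by a corrupted party. It may contain others.

An \emph{execution} is a choice of the weights, the dropout history, $\C$ and $\V$, fixed independently of the data and the noise. It is $(\eps,\delta)$-DP if the view of the adversary is. The case $\C=\emptyset$ is the Eavesdrop DP of \cite{inca}, and the case in which $\V$ is determined by $\C$ is its Collusion DP.

\section{Protocol}
\label{sec:protocol}

We describe \inca{} with dropouts~\cite[Algorithm 2]{inca}. The base protocol is the case in which everyone stays online.

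\paragraph{Mixing.}
At iteration $t$, party $i$ injects a number $z_i^{(t)}$. The messages are
\begin{equation}
y^{(0)}=z^{(0)},\qquad y^{(t)}=W_t\,y^{(t-1)}+z^{(t)}\quad(t\in[T]).
\label{eq:update}
\end{equation}
Thus $y_i^{(t)}$ is sent during iteration $t+1$, with weights $W_{t+1}\bas{i}$. Here $W_t$ is the mixing matrix after correction for dropouts, written $W_t^{\mathcal O}$ in \cite{inca}. Each of its columns sums to $1$. If $i\notin\On{t}$, then row $i$ and column $i$ of $W_t$ are those of the identity, and $z_i^{(t)}=0$. The output is computed from $y^{(T)}$, which the adversary already sees.

An offline party just keeps its previous message, so an adversary who saw that message also knows the copy. Without changing its knowledge, we may therefore assume that
\begin{equation}
i\notin\On{t}\ \text{ and }\ (i,t-1)\in\V\quad\Longrightarrow\quad(i,t)\in\V .
\label{eq:copy}
\end{equation}

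\paragraph{Injections.}
Party $i$ draws $\eta_i^\star\sim\N(0,\sigma_\star^2)$ and $\eta_i\sim\N(0,\sigma_\Delta^2I_T)$, where $\sigma_\star,\sigma_\Delta>0$ and all draws are independent. It sets $u_i=x_i+\eta_i^\star$. The injections follow a \emph{Valid $(c,Z)$-Gaussian}, given by $c\in\R^{T+1}$ and $Z\in\R^{(T+1)\times T}$ with rows $Z_0,\dots,Z_T$. Validity means that $\sum_tc_t=1$, that $\sum_tZ_t=0$, that $(c,Z)$ is invertible, and that $Z_0,\dots,Z_{T-1}$ are linearly independent.

If party $i$ is online at the iterations $0=t_0<\dots<t_m$, it injects
\begin{equation}
z_i^{(t_s)}=
\begin{cases}
c_su_i+Z_s\eta_i & \text{if } t_s<T,\\
c_su_i-(Z_0+\dots+Z_{s-1})\eta_i & \text{if } t_s=T.
\end{cases}
\label{eq:inject}
\end{equation}
Its \emph{weight} is $w_i=c_0+\dots+c_m$. If $i\in\On{T}$, its injections sum to $w_iu_i$. Without dropouts, $w_i=1$. The two schemes proposed in \cite{inca} are early injection, with $c=(1,0,\dots,0)$, and incremental injection, with $c_t=1/(T+1)$. Both give $0<w_i\le1$.

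The following lemma is all that we need to know about $c$ and $Z$.

\begin{lemma}
\label{lm:local}
Fix a party $i$, a value $u_i\in\R$, and numbers $v_0,\dots,v_T$ with $v_t=0$ whenever $i\notin\On{t}$. If $\sum_tv_t=w_iu_i$, or if $i\notin\On{T}$, then some $\eta_i\in\R^T$ gives $z_i^{(t)}=v_t$ for all $t$.
\end{lemma}

The proof is in Appendix~\ref{app:local}.

\section{Privacy Analysis}
\label{sec:privacy}

Section~\ref{sec:knowledge} reduces privacy to finding a change of noise that imitates a change of data. Section~\ref{sec:bounded} provides that change and states the main theorems. Section~\ref{sec:topology} gives a graph condition for their hypothesis.

\subsection{Knowledge of the Adversary}
\label{sec:knowledge}

Fix an execution. For $u\in\R^n$ and $\eta\in\R^{n\times T}$, let
\[
F(u,\eta)=\bigl(y_i^{(t)}\bigr)_{(i,t)\in\V}
\]
be the observed messages defined by \eqref{eq:update} and \eqref{eq:inject}. The map $F$ is linear. The adversary sees $F(x+\eta^\star,\eta)$, together with the values and the noise of $\C$.

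\begin{definition}[Shift]
A \emph{shift} for an honest party $k$ is a pair $(\xi,\Delta)\in\R^n\times\R^{n\times T}$ that vanishes on the corrupted parties and satisfies $F(\bas{k},0)=F(\xi,\Delta)$.
\end{definition}

Up to sign, these are the pairs of \cite[Lemma 4.3]{inca} for two datasets that differ by $\bas{k}$. Being a shift does not depend on the data or on the variances. The next lemma plays the role of that result.

\begin{lemma}
\label{lm:shift}
Suppose that every honest party has a shift with $\|\xi\|^2\le\alpha$ and $\|\Delta\|\le D$. Then the execution is $(\eps,\delta)$-DP whenever
\begin{equation}
\sigma_\star^2>\frac{\alpha\kappa^2}{\eps^2}
\qquad\text{and}\qquad
\sigma_\Delta^2\ge\frac{D^2}{\eps^2/\kappa^2-\alpha/\sigma_\star^2}.
\label{eq:variances}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:shift}. The pair $(\bas{k},0)$ is always a shift, and it gives the local-model value $\alpha=1$. The task is to bring $\alpha$ down to about $1/n_H$.

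\subsection{Bounded Independent Noise}
\label{sec:bounded}

A \emph{coalition} is a set $J$ with $P^H\cap\On{T}\subseteq J\subseteq P^H$. Its hidden messages are the unobserved messages that stay inside it:
\[
\Hid_J=\bigl\{(i,t)\in (J\times[0,T-1])\setminus\V:\ W_{t+1}\bas{i}\text{ is supported on }J\bigr\}.
\]
For $J=P^H$ the support condition is automatic, since messages to corrupted parties are observed.

\begin{definition}[Rank condition]
A coalition $J$ satisfies the \emph{rank condition} if there are $|J|-1$ linearly independent vectors among
\[
g^{(i,t)}=(I-W_{t+1})\,\bas{i},\qquad (i,t)\in\Hid_J .
\]
\end{definition}

This is the hypothesis of \cite[Theorems 4.5--4.7]{inca}. The vectors used there have coordinates $a_j^{(i,t)}=-g_j^{(i,t)}/w_j$, which presupposes nonzero weights, and rescaling coordinates does not change the rank. Convention \eqref{eq:copy} discards none of those vectors, because they are defined only for $i\in\On{t}$.

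Our central lemma says that inputs whose weighted sum is zero can be made invisible.

\begin{lemma}
\label{lm:silent}
Let $J$ satisfy the rank condition. Let $d\in\R^n$ vanish on $\C$ and satisfy $\sum_{j\in J}w_jd_j=0$. Then $F(d,\eta)=0$ for some $\eta$ that vanishes on $\C$.
\end{lemma}

The proof is in Appendix~\ref{app:silent}. The smallest case shows how it works.

\begin{example}
Take two honest parties and $T=1$, with injections $u_i/2+\eta_i$ and $u_i/2-\eta_i$. Party~1 passes half of $y_1^{(0)}$ to party~2, and this is the only exchange. All messages except $y_1^{(0)}$ are observed. Choose the transcript $y^{(0)}=(1,0)$, $y^{(1)}=(0,0)$. It forces $z^{(0)}=(1,0)$ and $z^{(1)}=(-\frac12,-\frac12)$, whose sum is $d=(\frac12,-\frac12)$. With inputs $d$, the noise $\eta=(\frac34,\frac14)$ produces these injections. Hence $F(d,\eta)=0$.
\end{example}

By Lemma~\ref{lm:silent}, the independent noise only has to imitate the component of $\bas{k}$ along the weight vector of $J$. This gives the main theorem, which we first state without dropouts.

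\begin{theorem}[{\cite[Theorem 4.5]{inca}}]
\label{thm:nodrop}
Suppose that nobody drops out and that $P^H$ satisfies the rank condition. Then every honest party has a shift with $\|\xi\|^2\le1/n_H$. For any choice of such shifts, let $D$ be the largest $\|\Delta\|$. The execution is $(\eps,\delta)$-DP whenever
\[
\sigma_\star^2>\frac{\kappa^2}{n_H\eps^2}
\qquad\text{and}\qquad
\sigma_\Delta^2\ge\frac{D^2}{\eps^2/\kappa^2-1/(n_H\sigma_\star^2)} .
\]
\end{theorem}

In this case the output is $\frac1n\sum_iy_i^{(T)}=\frac1n\sum_i(x_i+\eta_i^\star)$. Its mean squared error $\sigma_\star^2/n$ can approach $\kappa^2/(n\,n_H\eps^2)$. For $n_H=n$, this is the error of a curator who uses Lemma~\ref{lm:gauss}.

\begin{theorem}[{cf.\ \cite[Theorems 4.6 and 4.7]{inca}}]
\label{thm:main}
Consider an execution with arbitrary dropouts. Let $J$ be a coalition that satisfies the rank condition and whose weights are not all zero, and let
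\begin{equation}
\alpha\ \ge\ \frac{\max_{j\in J}w_j^2}{\sum_{j\in J}w_j^2}.
\label{eq:alpha}
\end{equation}
Then every honest party, in $J$ or not, has a shift with $\|\xi\|^2\le\alpha$. For any choice of such shifts, let $D$ be the largest $\|\Delta\|$. The execution is $(\eps,\delta)$-DP whenever \eqref{eq:variances} holds.

In particular, if $|J|\ge2$, if $0\le w_j\le1$ on $J$, and if $w_J=\sum_{j\in J}w_j\neq1$, one may take
\begin{equation}
\alpha=\frac{|J|-1}{(w_J-1)^2}.
\label{eq:closed}
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\paragraph{Discussion.}
With $J=P^H$, the value \eqref{eq:closed} gives \cite[Theorem 4.6]{inca}. For general $J$ it gives \cite[Theorem 4.7]{inca}, except that the statement there sums the weights over $P^H$ instead of $J$. This appears to be a misprint. The proof there arrives at the ratio \eqref{eq:alpha}, and the statement with the larger sum is false (Example~\ref{ex:sum}). The condition $0\le w_j\le1$ is implicit in \cite{inca}, where weights are treated as proportions. It cannot be removed from \eqref{eq:closed} (Example~\ref{ex:weights}), but \eqref{eq:alpha} does not need it.

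As in \cite{inca}, the bound on $\sigma_\Delta^2$ is expressed through $\|\Delta\|$. Our theorems allow every shift with $\|\xi\|^2\le\alpha$, including one that minimizes $\|\Delta\|$, so nothing is lost in this bound either.

\subsection{Topological Conditions for Privacy}
\label{sec:topology}

Let $G^H$ be the directed graph on $P^H$ with an edge from $i$ to $j$ if $(W_{t+1})_{j,i}>0$ for some $(i,t)\in\Hid_{P^H}$.

\begin{theorem}
\label{thm:graph}
Suppose that the matrices $W_t$ are nonnegative and that some vertex of $G^H$ can be reached from every vertex. Then $P^H$ satisfies the rank condition.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. The hypothesis on $G^H$ holds when it is strongly connected, so Theorems~\ref{thm:main} and~\ref{thm:graph} together give \cite[Theorem 4.8]{inca}.

\section{Related Work}
\label{sec:related}

\paragraph{Correlated Noise for Mean Estimation.}
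The closest work is \cite{inca}. From it we take the protocol, the rank condition, the dimension count that turns this condition into a spanning property, and the choice of $\xi$ along the weight vector. Summing the updates over time also appears there, both in the utility analysis and in the proof of its Lemma~4.4. The plan of spreading a change of one input over the noise of all honest parties goes back to the analysis of GOPA by Sabater, Bellet and Ramon~\cite{gopa}. Our change is to choose the entire transcript before any noise. This replaces Lemmas~4.4 and~A.2 of \cite{inca} and the case analysis that follows them.

\paragraph{Private Average Consensus.}
Offsets that a node adds and later removes were used by Manitara and Hadjicostis~\cite{manitara} and by Mo and Murray~\cite{mo}, and in a quantized setting by Rikos et al.~\cite{rikos}. These works ask whether, or how well, a value can be inferred, and do not give DP guarantees. Expressing the noise in terms of a transcript is a familiar device in differentially private consensus~\cite{huang,nozari}. There the whole transcript is public and is held fixed, while here its hidden part is what we choose.

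\paragraph{Linear Gaussian Mechanisms.}
Treating a linear view as a function of a Gaussian mechanism, as we do in Lemma~\ref{lm:shift}, is standard. It has been developed for decentralized algorithms by Koskela and Kulkarni~\cite{koskela} and by Bellet et al.~\cite{bellet}, and for affinely constrained data by Ren et al.~\cite{ren}. Such results turn a sensitivity into a privacy guarantee. For \inca{} it remains to bound the sensitivity from the rank condition, which is what Lemma~\ref{lm:silent} does.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The privacy of \inca{} rests on two facts. The injections of an online party are constrained at most by their total, and hidden messages can redistribute these totals without being seen. Choosing the transcript first joins the two in a single identity. We do not bound $D$ in terms of the communication graph, a question raised in \cite{inca}. Since $\Delta$ is built from a solution of the flow-type equation \eqref{eq:flow}, estimates on flows in $G^H$ may be a way to approach it.

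\appendix

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lm:gauss}}
\label{app:gauss}

\begin{proof}
We may assume that $\mu=\|v-v'\|>0$. The log-ratio of the two densities, evaluated at $v+G$, has the law of $\mu N+\mu^2/2$ with $N\sim\N(0,1)$. It suffices to show that this exceeds $\eps$ with probability at most $\delta$. Since $\mu\le\eps/\kappa\le1/\kappa$, the probability is at most $\Pr(N>a)$, where $a=\kappa-1/(2\kappa)$. If $a\ge0$, this is at most $\frac12e^{-a^2/2}\le\frac12e^{(1-\kappa^2)/2}<\sqrt e\,\delta/2.5<\delta$. If $a<0$, then $\kappa^2<\frac12$, so $\delta>1.25e^{-1/4}>0.9$. On the other hand, $\kappa^2>2\ln1.25>\frac14$ gives $a>-\frac12$, so $\Pr(N>a)<0.7$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:local}}
\label{app:local}

\begin{proof}
The online iterations before $T$ use distinct rows among $Z_0,\dots,Z_{T-1}$. These rows are linearly independent, so some $\eta_i$ gives $z_i^{(t)}=v_t$ at all those iterations. At offline iterations both sides are zero. If $i\in\On{T}$, both sequences sum to $w_iu_i$, so they also agree at $T$.
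\end{proof}

\subsection{Proof of Lemma \ref{lm:shift}}
\label{app:shift}

\begin{proof}
Let $(\xi,\Delta)$ be the shift for an honest party $k$. Fix all values except $x_k$, and condition on the noise of the corrupted parties. By linearity,
\[
F(x+\eta^\star,\eta)=F\bigl((x-x_k\bas{k})+(\eta^\star+x_k\xi),\ \eta+x_k\Delta\bigr).
\]
The view is therefore a fixed function of the honest coordinates of
\[
\bigl(\eta^\star/\sigma_\star,\ \eta/\sigma_\Delta\bigr)+x_k\bigl(\xi/\sigma_\star,\ \Delta/\sigma_\Delta\bigr).
\]
On these coordinates the first term is a standard Gaussian vector. By \eqref{eq:variances}, the vector that multiplies $x_k$ has squared norm at most $\alpha/\sigma_\star^2+D^2/\sigma_\Delta^2\le\eps^2/\kappa^2$. As $x_k$ changes by at most $1$, Lemma~\ref{lm:gauss} applies. Averaging over the corrupted noise preserves the inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lm:silent}}
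\label{app:silent}

\begin{proof}
\emph{Messages.} The vectors supported on $J$ whose entries sum to zero form a space of dimension $|J|-1$. The vectors $g^{(i,t)}$ with $(i,t)\in\Hid_J$ lie in this space, so by the rank condition they span it. The space contains the vector $r$ given by $r_j=w_jd_j$ on $J$ and $r_j=0$ elsewhere. Expand $r$ in the $g^{(i,t)}$, call the coefficients $y_i^{(t)}$, and set $y_i^{(t)}=0$ outside $\Hid_J$. Then $y^{(T)}=0$ and
\begin{equation}
\sum_{t=1}^T(I-W_t)\,y^{(t-1)}=r .
\label{eq:flow}
\end{equation}
Offline parties must keep their messages. So, for $t=T,\dots,1$ in this order and for each $i\notin\On{t}$, replace $y_i^{(t-1)}$ by $y_i^{(t)}$. This preserves \eqref{eq:flow}, because column $i$ of $I-W_t$ is zero. It also keeps $y$ supported on $\Hid_J$: if $(i,t)\in\Hid_J$, then $(i,t-1)\in\Hid_J$ by \eqref{eq:copy} and $W_t\bas{i}=\bas{i}$.

\emph{Injections.} Put $z^{(0)}=y^{(0)}$ and $z^{(t)}=y^{(t)}-W_ty^{(t-1)}$, so that \eqref{eq:update} holds. We have $z_i^{(t)}=0$ for $i\notin\On{t}$, by the replacement above, and for $i\notin J$, by the definition of $\Hid_J$. Since $y^{(T)}=0$, equation \eqref{eq:flow} says that $\sum_{t=0}^Tz^{(t)}=r$.

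\emph{Noise.} An honest party $i$ either lies in $J$, and then $\sum_tz_i^{(t)}=w_id_i$, or has dropped out permanently. In both cases Lemma~\ref{lm:local}, with $u_i=d_i$, gives an $\eta_i$ that produces these injections. A corrupted party has $d_i=0$ and zero injections, so $\eta_i=0$ works. The run on $(d,\eta)$ thus has the messages $y$, which vanish on $\V$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:nodrop} and \ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega\in\R^n$ equal $w$ on $J$ and $0$ elsewhere. For an honest party $k$, let $\xi=\omega_k\,\omega/\|\omega\|^2$ be the orthogonal projection of $\bas{k}$ onto the line spanned by $\omega$. Then $d=\bas{k}-\xi$ is orthogonal to $\omega$ and vanishes on $\C$. Lemma~\ref{lm:silent} gives an $\eta$ that vanishes on $\C$ with $F(\bas{k}-\xi,\eta)=0$. Hence $(\xi,-\eta)$ is a shift for $k$, and $\|\xi\|^2=\omega_k^2/\|\omega\|^2\le\alpha$. Privacy follows from Lemma~\ref{lm:shift}.

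It remains to check that \eqref{eq:closed} satisfies \eqref{eq:alpha}. Let $k\in J$ and let $\mathbf 1_J$ be the indicator vector of $J$. By the Cauchy--Schwarz inequality,
\[
w_k^2(w_J-1)^2=\langle w_k\mathbf 1_J-\bas{k},\,\omega\rangle^2
\le\bigl((|J|-1)w_k^2+(1-w_k)^2\bigr)\|\omega\|^2
\le(|J|-1)\|\omega\|^2 .
\]
The last step uses $|J|\ge2$ and $w_k^2+(1-w_k)^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nodrop}]
Take $J=P^H$ in Theorem~\ref{thm:main}. All weights equal $1$, so \eqref{eq:alpha} allows $\alpha=1/n_H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}
\label{app:graph}

\begin{proof}
We use the classical maximum principle. Let $\lambda\in\R^{P^H}$ be orthogonal to $g^{(i,t)}$ for all $(i,t)\in\Hid_{P^H}$. For each such pair, $\lambda_i=\sum_{j\in P^H}(W_{t+1})_{j,i}\lambda_j$ is a convex combination. If $\lambda$ is maximal at $i$, it is therefore maximal at every out-neighbor of $i$, and hence at the vertex reachable from all others. The same holds for the minimum, so $\lambda$ is constant. The $g^{(i,t)}$ thus span a subspace of $\R^{P^H}$ of codimension at most one.
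\end{proof}

\section{Conditions in the Closed-Form Bound}
\label{app:examples}

The examples below are not used in any proof. They show that the qualifications attached to \eqref{eq:closed} are needed. In both, all parties are honest and only the final messages (and copies of them) are observed. The condition $|J|\ge2$ only excludes the degenerate value $\alpha=0$.

\begin{example}[The weights must be summed over $J$]
\label{ex:sum}
Take $T=1$ and early injection, so that all weights are $1$. Parties $3,\dots,n$ are offline at iteration~1, and party~1 passes half of its message to party~2. The coalition $J=\{1,2\}$ satisfies the rank condition. Whatever $\sigma_\Delta$ is, the adversary learns
\[
y_1^{(1)}+y_2^{(1)}=x_1+x_2+\eta_1^\star+\eta_2^\star .
\]
Summing the weights over $P^H$ in \eqref{eq:closed} would give $\alpha=1/(n-1)^2$, and would allow $\sigma_\star\to0$ as $n\to\infty$. The adversary could then tell $x_1=0$ from $x_1=1$ with error probability tending to zero, which contradicts $(\eps,\delta)$-DP.
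\end{example}

\begin{example}[The weights cannot be arbitrary]
\label{ex:weights}
Take $n=T=2$ and $c=(M,0,1-M)$, and let $Z$ have rows $(1,1)$, $(-1,0)$ and $(0,-1)$. This is a Valid Gaussian. Party~1 is offline at iteration~1 only, and party~2 passes it half of its message at iteration~2. Then $w=(M,1)$, and $J=P^H$ satisfies the rank condition. The final messages sum to $Mu_1+u_2$. Formula \eqref{eq:closed} would give $\alpha=1/M^2$, and would allow $\sigma_\star\to0$ as $M\to\infty$. The observed quantity $u_1+u_2/M$ would then converge in probability to $x_1$, which again contradicts $(\eps,\delta)$-DP.
\end{example}

\end{document}
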